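# Learning Transparent External Contextual Languages of Any Dimension from Positive Data in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Summary.** Many-dimensional External Contextual grammars generate the standard non-context-free constructions of natural language. Known learnability results for them fix the number of contexts in advance. We give a learner for which the dimension, the number of contexts and the number of bases are all unbounded. It applies to *transparent* grammars, in which a sentence with a short derivation determines its base and how often each context was used. Every unambiguous grammar is transparent. Sentences are drawn from the grammar, whose probabilities are at least inverse polynomial and are slightly perturbed at random. With high probability the learner finds the exact language in polynomial time, from a number of sentences that does not depend on the dimension. For grammars with one base and linearly independent contexts no perturbation is needed. If these contexts are also one-sided, a quadratic number of sentences is a characteristic sample in Gold's model.

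## 1 Introduction

A long-standing aim of Grammatical Inference is to find grammars that are expressive enough for natural language syntax and can be learned efficiently from sentences alone. Becerra-Bonache [2], continuing work with Yokomori [4], proposed the many-dimensional External Contextual (EC) grammars for this purpose. The full family is not identifiable in the limit from positive data. She proved that it becomes identifiable, in any dimension, once the numbers of contexts and bases are bounded.

That result gives no bound on time or data. Moreover, the contexts play the role of the lexicon, so one would like a learner to remain efficient as their number grows.

Our main result (Theorem 2) gives such a learner under two assumptions.

- The grammar is *transparent*: a sentence with a derivation of at most 28 steps determines its base and the number of uses of each context. Other sentences may be arbitrarily ambiguous.
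- Sentences are generated at random. The probabilities of the grammar are at least $2/r$, and each is then perturbed by a random factor within $1/r$ of one.

From $\mathrm{poly}(r,1/\delta)$ sentences, and in polynomial time, the learner finds the exact language with probability at least $1-\delta$. The polynomials are the same for all dimensions. The learner receives no derivations, component boundaries, negative examples or answers to queries, and it never parses a sentence.

The proof rests on a structural theorem that needs neither assumption (Theorem 1). Group the sentences derived from one base according to how often each context is used, keeping their multiplicities. With $q$ contexts, $O(q^3)$ groups of bounded size determine all the groups, and a grammar can be computed from them in polynomial time.

Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 defines the grammars. Section 5 contains the proofs, including two results without perturbation. Section 6 states what remains open.

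## 2 Preliminaries

The empty word is $\lambda$, the reversal of $z$ is $\tilde z$, and $\Psi$ is the Parikh mapping. Vectors are ordered coordinatewise. A nonempty word is *primitive* if it is not a proper power, and $u^\omega=uuu\cdots$.

Two nonempty words commute if and only if they are powers of the same primitive word. By the theorem of Fine and Wilf [7], a word of length at least $s+t$ with periods $s$ and $t$ has period $\gcd(s,t)$. In particular, if $u^\omega\ne v^\omega$, they differ within their first $|u|+|v|$ letters.

A *loop word* in the variables $n=(n_1,\dots,n_k)$ is an expression
$$W(n)=x_0u_1^{n_{c_1}}x_1\cdots u_s^{n_{c_s}}x_s .$$
The nonempty words $u_j$ are its *loops*. Its *items* are the loops and the letters of the constants $x_j$.

Following Saarela [16], regard letters as distinct positive integers and put $\langle w\rangle=\sum_t w_tX^t$, numbering positions from 0. Define the vector $\varphi_j$ by $\varphi_j\cdot n=\sum_{l\le j}|u_l|n_{c_l}$. Since $\langle u^i\rangle=\langle u^\omega\rangle(1-X^{i|u|})$, we have
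$$\langle W(n)\rangle=\sum_{j=0}^{s}X^{|x_0\cdots x_{j-1}|}\bigl(\langle x_ju_{j+1}^\omega\rangle-\langle u_j^\omega\rangle\bigr)X^{\varphi_j\cdot n},\tag{1}$$
where $u_0^\omega=u_{s+1}^\omega=\lambda$.

The vectors $\varphi_j$ form a strictly increasing chain. Those with a nonzero coefficient in (1) are the *frequencies* of $W$. Distinct characters $n\mapsto X^{\varphi\cdot n}$ are linearly independent over $\mathbb Q((X))$, so the frequencies depend only on the function $n\mapsto W(n)$.

## 3 Efficient Learning and Mild Context-Sensitivity

As in [2], a family is *mildly context-sensitive* if its languages are semilinear and recognizable in polynomial time, and it contains
$$\{a^nb^nc^n\},\qquad \{a^nb^mc^nd^m\},\qquad \{ww\mid w\in\{a,b\}^*\}.$$
Kudlek et al. [13] proved that the EC languages of any dimension $p\ge2$ form such a family.

For Simple EC grammars, which have one base, Oates et al. [15] gave a polynomial-time algorithm with the parameters of the grammar treated as constants. Becerra-Bonache, Case, Jain and Stephan [3] obtained polynomial-time iterative learning for each fixed number of contexts.

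Distributional learning handles grammars with many nonterminals, under other restrictions. Yoshinaka [18] learns substitutable multiple context-free languages from positive data, and Kuriyama [14] studies a version relative to a finite monoid. Clark and Yoshinaka [6] also use membership queries. In these results the degree of the polynomial grows with the dimension. Clark [5] learns a class of probabilistic grammars of dimension two.

Horning [10] and Angluin [1] showed that random examples allow identification of very large families, without efficiency bounds. The idea of perturbing a distribution to obtain efficiency comes from smoothed analysis; see Kalai, Samorodnitsky and Teng [11].

We know of no earlier learner for a mildly context-sensitive family that uses only positive data and is polynomial in both the dimension and the number of rules.

## 4 External Contextual Grammars and Their Schemes

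**Definition 1.** An *EC grammar* of dimension $p$ is $G=(\Sigma,B,C)$. Here $B$ is a nonempty finite set of *bases* $(x_1,\dots,x_p)$, and $C$ is a finite set of *contexts* $[(u_1,v_1),\dots,(u_p,v_p)]$, all made of words over $\Sigma$. A context sends $(y_1,\dots,y_p)$ to $(u_1y_1v_1,\dots,u_py_pv_p)$. The grammar is *Simple* (SEC) if $|B|=1$.

We write $m=|B|$ and $q=|C|$, and regard $C$ as an alphabet. A *derivation* is a pair $(\beta,z)\in B\times C^*$, and its *type* is $(\beta,\Psi(z))$. Its sentence $f_\beta(z)$ is obtained by applying the contexts of the *control word* $z$ to $\beta$, in order, and concatenating the components. These sentences form $L(G)$.

**Definition 2.** A *scheme* over $C$ is an expression
$$f(z)=x_0\,h_1(z^\pm)\,x_1\cdots h_d(z^\pm)\,x_d .$$
Each *head* $h_j:C^*\to\Sigma^*$ is a morphism, not identically $\lambda$, together with a direction. A *forward* head is applied to $z$ and a *backward* head to $\tilde z$.

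Each $f_\beta$ is given by a scheme. Conversely, a scheme is turned into an SEC grammar by giving each head and each constant its own component.

We write $f\equiv g$ if $f(z)=g(z)$ for all $z$. The restriction to $S\subseteq C$ is $f|S$; heads that become identically $\lambda$ are dropped. The *cuts* of $f$ are the vectors $\Lambda_0<\dots<\Lambda_d$ given by
$$\Lambda_j(a)=|h_1(a)\cdots h_j(a)|\qquad(a\in C).$$

The *support* of a head $h$ is $\{a\mid h(a)\ne\lambda\}$. The head *separates* $\{a,b\}$ if $h(ab)\ne h(ba)$. If it separates no pair it is *periodic*, and its images are powers of one primitive word, its *root*. Otherwise the pairs it separates form a connected, complete multipartite graph on its support.

## 5 The Transparent Case

**Definition 3.** An EC grammar is *transparent* if, whenever a sentence has a derivation $(\beta,z)$ with $|z|\le28$, all derivations of that sentence have the same type.

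In a transparent grammar every context inserts at least one letter. The three languages of Section 3 have transparent grammars (see Section 5.4), so the family is mildly context-sensitive. It also contains $a^*$ and every nonempty finite language. By Gold's theorem [9], it is not identifiable in the limit from arbitrary positive presentations.

### 5.1 Properties of schemes

We first prepare the tools for rebuilding a scheme when control words are known.

Kortelainen [12] and Saarela [16] proved that two loop words in one variable are equal if they agree on a number of exponents that grows with the number of loops. That would lead to exponentially many examples, so we prove a version with an absolute bound. Lemma 1 adapts Saarela's method of maximal heights [17].

**Lemma 1.** *Let $U$ be primitive of length $N$, and let $k\ge2$. Let $F(i)=F_1(i)v^iF_2(i)$ be a loop word such that $F(k-1)$, $F(k)$ and $F(k+1)$ are prefixes of $U^\omega$. If $|v^{k-1}F_2(k)|\ge N$, then $N$ divides $|v|$.*

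*Proof.* A *marking* chooses some constant letters. In each loop it chooses some letters and one of the modes *first*, *last*, *all*. In $F(i)$ it marks the chosen constant letters, and the chosen letters in the first, the last or every copy of each loop. The *rank* of a marked position is the number of marked positions before it.

A *track* follows, as $i$ varies, a marked constant letter, a marked letter of a first copy, or a marked letter of a last copy. Along a track, position and rank are affine functions of $i$.

Call a nonempty union $S$ of residue classes modulo $N$ *stable* if some marking marks only positions of $S$ in $F(k\pm1)$, and exactly the positions of $S$ in $F(k)$. The set of all positions is stable.

*Claim.* Suppose that a stable set $S$ is a single residue class modulo some $e$. Then $e$ divides the length of every loop whose first copy is followed in $F(k)$ by a marked position.

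Indeed, the quantity $\text{position}-e\cdot\text{rank}$ is at least $\min S$ for $i=k\pm1$, and equals $\min S$ for $i=k$. So its slope along every track is zero. A loop in mode *all* with $s\ge1$ chosen letters has length $es$, because $k\ge2$, and contributes nothing to this slope. Any other loop contributes its length to the slope of every track beyond its first copy. Hence there is no such track, which proves the claim.

By the claim, it suffices to find a stable set that is a single class modulo $N$. We show that every other stable set $S$ has a stable proper subset.

For a union $Y$ of classes modulo $N$, with density $\rho_Y$, the function $H_Y(t)=|Y\cap[0,t)|-\rho_Yt$ has period $N$. We choose a function $H$ that is nonconstant on $S$, and a function $\hat H$ on the marked positions of the three words.

1. Suppose that the gaps between consecutive points of $S$ are not all equal. Take $H=H_S$ and $\hat H=\text{rank}-\rho_S\cdot\text{position}$.
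2. Suppose that $S$ is a class modulo a proper divisor $e$ of $N$. Since $U$ is primitive, some class modulo $e$ carries two different letters of $U^\omega$. Let $Y$ consist of the positions of that class that carry one chosen such letter. Take $H=H_Y$ and $\hat H=H(\text{position})$. Between consecutive points of $S$, the function $H$ changes by $-\rho_Ye$ or $1-\rho_Ye$, and neither is zero.

In both cases:

- $\hat H\le H(\text{position})$, with equality in $F(k)$;
- $\hat H$ is affine along tracks;
- in a loop of mode *all*, moving to the next copy adds a constant $w$ to $\hat H$, depending only on the loop.

In case 2 the last two properties follow from the claim. Every complete loop copy before a marked position has length divisible by $e$, so whether an earlier letter lies in $Y$ depends neither on $i$ nor on its copy.

Let $M=\max_SH$ and $S'=\{t\in S\mid H(t)=M\}$. Change mode *all* to *first* when $w<0$, and to *last* when $w>0$. This unmarks no point of $S'$ in $F(k)$. Then keep only the chosen letters at which $\hat H=M$ in $F(k)$.

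Along their tracks $\hat H$ is affine, equals $M$ at $k$, and is at most $M$ at $k\pm1$. So it is constantly $M$. Hence all positions that are still marked lie in $S'$, and $S'\subsetneq S$ is stable. ∎

**Lemma 2.** *If two loop words in one variable satisfy $F(i)=G(i)$ for $0\le i\le14$, then they agree for all $i$.*

*Proof.* We first establish the following.

(∗) Let $V$ be primitive of length $N$, let $k\ge3$, and let the loop word $W$ begin with a loop $v$ shorter than $N$. Then one of $W(k-1),W(k),W(k+1)$ does not begin with $V^4$.

Suppose that all three do. Let $y$ be the item containing the $N$-th letter after the first copy of $v$ in $W(k)$, and let $A$ be the part of $W$ before $y$. If $A$ is nonempty, then $(k-1)|v|<N$, so $|A(k)|<N+|v|<Nk/(k-1)$. Hence $|A(i)|\le2N$ for $i\le k+1$.

If $y$ is a constant letter, cut $W$ after it. If $y$ is a loop of length at least $N$, replace it and everything after it by the first $N$ letters of $y$.

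If $y$ is a shorter loop, cut $W$ after $y^i$. By Fine and Wilf, no factor of $V^\omega$ of length $2N$ has period $|y|$. So $|y^i|<2N$ for the three exponents.

In each case the truncated loop word satisfies the hypotheses of Lemma 1. Thus $N$ divides $|v|$, a contradiction. This proves (∗).

Now use induction on $|F(1)|+|G(1)|$. Common initial constant letters can be cancelled, so we may assume that $F$ begins with a loop. Let $U$ be its primitive root and $N=|U|$.

Write $F=F_1F_2$, where $F_1$ is the longest initial sequence of items whose loops have lengths divisible by $N$ and for which $F_1(1)$ is a prefix of $U^\omega$. Write $G=G_1G_2$ likewise. Then
$$F_1(i)=U^{si}F_1(0),\qquad G_1(i)=U^{s'i}G_1(0),\qquad s\ge1 .$$
If $s'\ge1$, cancel $U^i$ and apply the induction hypothesis.

Suppose that $s'=0$. Let $V$ be the conjugate of $U$ with $U^\omega=F_1(0)V^\omega$. If $F_2$ begins with a loop shorter than $N$, let $e_F(i)$ be the length of the longest common prefix of $F_2(i)$ and $V^\omega$. Otherwise that length is constant for $i\ge2$, by maximality of $F_1$ and Fine and Wilf, and we put $e_F=0$. Define $e_G$ likewise.

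Comparing the common prefixes of $F(i)$ and $G(i)$ with $U^\omega$ gives
$$e_G(i)-e_F(i)=sNi+\text{const}\qquad(2\le i\le14).$$
By (∗), the left side is greater than $-4N$ for some $i\in\{2,3,4\}$, and less than $4N$ for some $i\in\{12,13,14\}$. But the right side increases by at least $8N$ between these exponents. ∎

The *test words* are $a^i$ and $a^ib^j$, for $a\ne b$ in $C$ and $0\le i,j\le14$, together with $\lambda$. A *table* assigns a word $w_z$ to each test word $z$. A scheme $f$ *realizes* it if $f(z)=w_z$ for all test words.

**Lemma 3.** *Two schemes $f,g$ that realize the same table satisfy $f\equiv g$.*

*Proof.* Applying Lemma 2 to each exponent in turn gives $f(a^ib^j)=g(a^ib^j)$ for all $a,b,i,j$.

Given $z=c_1\cdots c_k$, consider
$$\Delta(n)=\langle f(c_1^{n_1}\cdots c_k^{n_k})\rangle-\langle g(c_1^{n_1}\cdots c_k^{n_k})\rangle .$$
It vanishes whenever at most two variables are nonzero. By (1), it is a combination of characters $X^{\varphi\cdot n}$, and the set $\Phi$ of vectors with nonzero coefficient lies in a union of two chains.

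Suppose that $\Phi\neq\emptyset$, and take a minimal $\varphi\in\Phi$. In each chain, the least element of $\Phi\setminus\{\varphi\}$, if there is one, exceeds $\varphi$ in some coordinate. All later elements exceed it in that coordinate too. So two coordinates distinguish $\varphi$ from the rest of $\Phi$. Setting the other variables to zero leaves a nonzero function, a contradiction.

Hence $\Delta(1,\dots,1)=0$. ∎

**Lemma 4.** *Let $f\equiv g$.*

1. *If a head of $f$ separates $\{a,b\}$, then so does a head of $g$ with the same two cuts and the same direction.*
2. *If heads $j$ and $j+1$ of $f$ are periodic, with roots $U$ and $V$, and $U^\omega\ne x_jV^\omega$, then $\Lambda_j$ is a cut of $g$.*

*Proof.* Choose a positive integer vector $t$ such that $\Lambda\mapsto\Lambda\cdot t$ is injective on the set of all cuts of $f$ and $g$. For words $y,y'$ with Parikh vector $t$, apply (1) to $f(y^ny'^{\,n'})$ and $g(y^ny'^{\,n'})$.

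The vector $\varphi$ between heads $j$ and $j+1$ is $(\Lambda_j\cdot t,\Lambda_j\cdot t)$. The vector inside head $j$ is $(\Lambda_j\cdot t,\Lambda_{j-1}\cdot t)$ if the head is forward, and has these entries exchanged if it is backward.

For part 1, take $y=abw$ and $y'=baw$. The inner vector of a head is then a frequency exactly when the head separates $\{a,b\}$. For part 2, the hypothesis says that $(\Lambda_j\cdot t,\Lambda_j\cdot t)$ is a frequency. In both cases $g$ has the same frequency. ∎

**Lemma 5.** *Given a table, one can find a scheme that realizes it, or report that none exists, in time polynomial in the size of the table.*

*Proof.* For a set $\mathcal L\subseteq\mathbb N^C$, build a directed graph with vertices $(o,\Lambda)$, where $0\le o\le|w_\lambda|$ and $\Lambda\in\mathcal L$. The vertex points to position $o+\Lambda\cdot\Psi(z)$ of each $w_z$. There are two kinds of arc.

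- A letter labels an arc $(o,\Lambda)\to(o+1,\Lambda)$ if every $w_z$ has that letter between the two positions.
- For $\Lambda<\Lambda'$, let $h(a)$ be the factor of $w_a$ between the positions of $(o,\Lambda)$ and $(o,\Lambda')$. With a given direction, $h$ labels an arc between these vertices if the corresponding factor of every $w_z$ is $h(z^\pm)$.

The realizations with cuts in $\mathcal L$ are exactly the paths from $(0,0)$ to a vertex pointing to the ends of all the $w_z$. It remains to find a polynomial set $\mathcal L$ that suffices.

For the subtable on a set $S$ of at most four contexts, we can use all vectors with $\Lambda(a)\le|w_a|$. Call a vector on $S$ *forced* if it is a cut of every realization of the subtable. This is tested by deleting its vertices and checking reachability.

Suppose that the table is realizable, and let $f$ be a realization with fewest heads. Its cuts $\Lambda_0=0$ and $\Lambda_d=(|w_a|-|w_\lambda|)_a$ are known.

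For $0<j<d$, choose a set $S_0$ of at most three contexts that meets the supports of $h_j$ and $h_{j+1}$. If either head is nonperiodic, include in $S_0$ a pair separated by one of them. We claim that, for each $c\in C$ and $S=S_0\cup\{c\}$, the vector $\Lambda_j|S$ is the unique forced extension of $\Lambda_j|S_0$.

By Lemma 3, every realization of the subtable is equivalent to $f|S$. If one of the two heads is nonperiodic, $\Lambda_j|S$ is forced by Lemma 4(1).

If both are periodic, with roots $U$ and $V$, then $U^\omega\ne x_jV^\omega$. Otherwise $Ux_j=x_jV$, and the two heads of $f$ could be merged. So Lemma 4(2) applies.

For uniqueness, every forced vector has the form $\Lambda_l|S$. Since $S_0$ meets both supports, agreement with $\Lambda_j$ on $S_0$ implies $l=j$. This proves the claim.

Now try every set $S_0$ of at most three contexts and every vector on it with $\Lambda(a)\le|w_a|$. If the vector has a unique forced extension for each $c$, assemble these extensions into a vector on $C$. The resulting vectors, together with $\Lambda_0$ and $\Lambda_d$, form a polynomial set containing all cuts of $f$. ∎

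### 5.2 Recovering a scheme without its control words

Let $f[n]$ be the multiset of the words $f(z)$ with $\Psi(z)=n$. Write $f\approx g$ if $f[n]=g[n]$ for every $n$. Such schemes generate the same language.

A vector is *small* if it is the Parikh vector of a test word, or of a word $abc$ with three distinct contexts.

**Theorem 1.** *Let $f$ be any scheme. From the multisets $f[n]$ for small $n$, one can compute in polynomial time a scheme $g\approx f$.*

The difficulty is that we are not told which control word produced which sentence. The proof occupies the rest of this subsection.

Call $\{a,b\}$ an *edge* if some head separates it, that is, if $f(ab)\ne f(ba)$. If it is not an edge, all words in $f[\Psi(a^ib^j)]$ are equal.

If it is an edge, replacing a factor $ab$ of $z$ by $ba$ changes $f(z)$ first in the leftmost head that separates the pair. So it moves $f(z)$ in a lexicographic direction that does not depend on $z$. Hence $f(a^ib^j)$ and $f(b^ja^i)$ are the two lexicographic extremes of their multiset, and which of them is the least does not depend on $i,j$.

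The data therefore determine the table of $f$ up to one bit per edge. If $E$ is the set of edges whose bit is guessed wrongly, we obtain a table $T_E$. Its entry is $f(\tilde z)$ when $z$ uses both ends of an edge in $E$, and $f(z)$ otherwise. We must find a harmless $E$ among exponentially many possibilities.

For example, let $f(z)=h(z)h'(z)$, where $h$ and $h'$ project $\{a,b,c\}^*$ onto $\{a,b\}^*$ and $\{a,c\}^*$. Reversing the direction of $h'$ changes no multiset involving only two contexts. But it reduces the number of derivations of $abac$ from two to one.

**Definition 4.** Two nonperiodic heads *cross* if neither, as a function on $C$, is constant on the support of the other. A set $J$ of nonperiodic heads is *closed* if it is a union of connected components of the crossing graph. We write $f^J$ for $f$ with the directions of the heads in $J$ reversed, and $E(J)$ for the set of edges that they separate.

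Heads that separate the same pair cross. So for closed $J$, the scheme $f^J$ realizes $T_{E(J)}$. For the same reason, the sets $E(J)$ with $J$ closed form a vector space $\mathcal V(f)$ over $\mathbb F_2$.

**Lemma 6.** *If $J$ is closed, then $f^J\approx f$.*

*Proof.* Crossing does not depend on directions, so we may assume that $J$ is one component. Let $M$ be the union of its supports. We claim that each nonperiodic head $h\notin J$ satisfies one of the following:

(a) $h$ is constant on $M$;

(b) every head of $J$ is constant on the support of $h$.

Suppose that $h'\in J$ is not constant on the support of $h$. Then the two supports meet. Since the heads do not cross, $h$ is constant and nonempty on the support of $h'$.

Any $h''\in J$ that crosses $h'$ is nonconstant on the support of $h'$, and hence on that of $h$. So $h$ is also constant on the support of $h''$, with the same value. By connectivity, (a) holds.

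Give each context $a$ the *class* $(h'(a))_{h'\in J}$, and define $\tau(z)$ as follows. Leave the letters outside $M$ in place. On the remaining positions, reverse the sequence of classes. Then fill the positions of each class with the letters of that class, in their original order.

The map $\tau$ is an involution and preserves $\Psi$. A head of $J$ sees only the sequence of classes, so for it $\tau$ acts as reversal. The outputs of heads satisfying (a) or (b), and of periodic heads, are unchanged. Thus $f^J(z)=f(\tau(z))$. ∎

Call $E$ *admissible on* a three-element set $S=\{a,b,c\}$ if some scheme $g$ realizes the subtable of $T_E$ on $S$ and satisfies $g[\Psi(abc)]=f[\Psi(abc)]$.

**Lemma 7.** *$E\in\mathcal V(f)$ if and only if $E$ is admissible on every three-element set.*

*Proof.* Necessity follows from Lemma 6. For sufficiency, call the edges in $E$ red and the others blue.

*Each head has one colour.* Suppose that head $j$ separates a blue edge $\{a,b\}$ and a red edge $\{a,c\}$. Let $g$ witness admissibility on $\{a,b,c\}$. By Lemma 3, $g$ is equivalent to $f$ on $\{a,b\}$, and to $f$ with all directions reversed on $\{a,c\}$.

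By Lemma 4(1), $g$ has two heads of opposite directions whose cuts have the same $a$-coordinates $\Lambda_{j-1}(a)<\Lambda_j(a)$. This is impossible, because cuts form a chain.

Since the edges of a head form a connected graph, every nonperiodic head is entirely red or entirely blue. Let $J$ be the set of red heads. Then $E=E(J)$, and $f^J$ realizes $T_E$. Lemma 3 and admissibility give
$$f^J[\Psi(abc)]=f[\Psi(abc)]\quad\text{for all distinct }a,b,c.\tag{2}$$

*A blue head $h$ and a red head $h'$ do not cross.* This is clear if their supports are disjoint. Otherwise choose $a,b,c$ such that $h$ separates $\{a,b\}$ and $h'$ separates $\{a,c\}$.

Then $b\ne c$, the word $h(c)$ commutes with $h(a)$, and $h'(b)$ commutes with $h'(a)$. At least one of $h(c)$ and $h'(b)$ is empty, since otherwise both heads would separate $\{b,c\}$.

Let $z$ be a uniformly random permutation of $abc$, and let $[a<b]$ indicate that $a$ precedes $b$ in $z$. Put
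$$A=|h(a)|\,[a<b]+|h(c)|\,[c<b],\qquad A'=|h'(a)|\,[a<c]+|h'(b)|\,[b<c].$$

The output of $h$ occupies a fixed interval of the sentence. It has the form $U^sh(b)U^t$, where $U$ is the primitive root of $h(a)$. Since $U$ does not commute with $h(b)$, this word determines $s$, and hence $A$. Likewise the output of $h'$ determines $A'$.

So $(A,A')$ is a function of the sentence $f(z)$. Applied to $f^J(z)$, the same function gives $(A,\text{const}-A')$. By (2), the covariance of $A$ and $A'$ equals its own negative. As $|h(c)||h'(b)|=0$, a direct computation gives
$$0=12\,\mathrm{Cov}(A,A')=|h(a)||h'(a)|-|h(c)||h'(a)|-|h(a)||h'(b)| .$$
Commuting words of equal length are equal. Therefore
$$\bigl(h'(b)=\lambda\text{ and }h(c)=h(a)\bigr)\quad\text{or}\quad\bigl(h(c)=\lambda\text{ and }h'(b)=h'(a)\bigr).\tag{3}$$

By symmetry, assume the first alternative. Let $\{a',c'\}$ be any edge of $h'$ with $h(a')=h(a)$. Then $h$ separates $\{a',b\}$, so (3) applies to $a',b,c'$. Its second alternative is excluded by $h'(b)=\lambda$. Hence $h(c')=h(a)$.

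By connectivity, $h$ is constant on the support of $h'$. So $J$ is closed. ∎

*Proof of Theorem 1.* For each three-element set $S$, try the at most eight choices of bits on its edges, and test admissibility with Lemma 5. By Lemma 3, the outcome does not depend on the realization found.

Lemma 7, applied to $f|S$, shows that the admissible choices form an affine space over $\mathbb F_2$. Write down its equations. The true choice satisfies the equations for every $S$, so Gaussian elimination finds a common solution.

By Lemma 7, the table of this solution is $T_{E(J)}$ for some closed $J$. Lemma 5 gives a realization $g$, and $g\equiv f^J\approx f$ by Lemmas 3 and 6. ∎

**Remark 5.1.** The algorithm uses multiplicities only for the vectors $\Psi(abc)$. For the other small vectors it uses only the least and the greatest sentence.

### 5.3 Learnability from random positive data

A random sentence is generated as follows. Choose a base $\beta$ with probability $\nu_\beta$. Then repeatedly apply a context $a$ with probability $\pi_a$, or stop with probability $\theta=1-\sum_a\pi_a$. Writing $\pi^n=\prod_a\pi_a^{n(a)}$, the probability of a sentence is
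$$P(w)=\sum_{f_\beta(z)=w}\theta\,\nu_\beta\,\pi^{\Psi(z)} .$$

**Definition 5.** Let $r\ge2$. Start from arbitrary probabilities $\nu_\beta,\pi_a,\theta\ge2/r$. Multiply each $\nu_\beta$ and each $\pi_a$ by its own factor $e^{-\xi}$, where the variables $\xi$ are independent and uniform on $[0,1/r]$. Then renormalize $\nu$ and recompute $\theta$. The resulting probabilities are *$r$-smoothed*.

All $r$-smoothed probabilities are at least $1/r$, and $m+q\le r$.

**Theorem 2.** *There is a randomized algorithm with the following property. Let $G$ be a transparent EC grammar of any dimension, with $r$-smoothed probabilities. Given $r$ and $\delta\in(0,1)$, the algorithm draws $O(r^{208}\delta^{-5})$ sentences. It runs in time polynomial in $r$, $1/\delta$ and their total length.*

*With probability at least $1-\delta$ over the perturbation, the sample and its own choices, it returns a scheme $g_\beta\approx f_\beta$ for each base $\beta$, up to renaming of contexts. In particular, it returns $m$ SEC grammars whose languages have union exactly $L(G)$.*

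The idea is that the probability of a sentence with a short derivation reveals its type. Define two kinds of *reference value*:

1. $k\theta\nu_\beta\pi^n$, with $n$ small and $1\le k\le2^{28}$. This value has type $(\beta,n)$.
2. $\theta\nu_\beta^2/\nu_{\beta'}$ and $\theta\nu_\beta^2\pi_a^2/\nu_{\beta'}$, with $\beta\ne\beta'$. These values have no type.

There are $O(r^4)$ reference values, each at least $r^{-30}$.

**Lemma 8.** *Let $0<\eta\le1/2$. Except with probability $O(r^{37}\sqrt\eta)$ over the perturbation, the following holds for every reference value $\kappa$ and every sentence $w$. If $|P(w)/\kappa-1|\le\eta$, then $\kappa$ has a type and $w$ has a derivation of that type.*

*Proof.* Fix $\kappa$, and consider the sentences $w$ that violate the conclusion. In $\varrho_w=P(w)/\kappa$, the factor $\theta$ and the normalization of $\nu$ cancel. So $\varrho_w$ is a finite sum of terms $c\,e^{v\cdot\xi}$, where $c>0$ and $v$ is a nonzero integer vector.

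For a coordinate $i$, let $\phi_{w,i}$ be the sum of the terms with $v_i\ne0$. If $|\varrho_w-1|\le\eta$, then $\phi_{w,i}\ge1/(2r)$ for some $i$. Fix $i$ and all the other coordinates of $\xi$.

Each $\varrho_w$ is convex in $\xi_i$, so it reaches $1/2$ on $[0,1/r]$ only if it does so at an endpoint. Also $\sum_w\varrho_w\le r^{30}$ at every point. Hence at most $4r^{30}$ sentences matter.

For each of them, $\phi=\phi_{w,i}$ differs from $\varrho_w$ by a constant and satisfies $\phi''\ge\phi$. It has at most two intervals of monotonicity. In each, the conditions $\phi\ge1/(2r)$ and $|\varrho_w-1|\le\eta$ define a subinterval. If this subinterval has length $\ell$, then $\phi$ varies on it by at least $\ell^2/(4r)$ and at most $2\eta$. So $\ell\le\sqrt{8r\eta}$.

The density of $\xi_i$ is $r$. Summing over sentences, coordinates and reference values gives the bound. ∎

*Proof of Theorem 2.* Take $\eta=c\,\delta^2r^{-74}$, with an absolute constant $c<2^{-29}$ so small that Lemma 8 fails with probability at most $\delta/3$.

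Let $\hat P$ be the empirical distribution of $s$ sentences. Then $\mathbb E\sum_w(\hat P(w)-P(w))^2\le1/s$. By Markov's inequality, some $s=O(r^{208}\delta^{-5})$ ensures
$$\max_w|\hat P(w)-P(w)|\le\eta\,r^{-30}/1000$$
except with probability $\delta/3$. Assume that this bound and the conclusion of Lemma 8 hold.

*Reading types.* By transparency,
$$P(f_\beta(\lambda))=\theta\nu_\beta,\qquad P(f_\beta(a))=\theta\nu_\beta\pi_a .$$
These numbers are at least $r^{-3}$. Once the relevant sentences have been identified, their frequencies give an estimate $\hat\kappa$ of a reference value $\kappa$ with relative error at most $\eta/10$.

Say that $w$ *matches* $\kappa$ if $|\hat P(w)/\hat\kappa-1|\le\eta/2$. A match implies $|P(w)/\kappa-1|\le\eta$, and $P(w)=\kappa$ implies a match. Lemma 8, transparency and $\eta<2^{-29}$ now give two facts:

- no sentence matches a value of the second kind;
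- $w$ matches $k\theta\nu_\beta\pi^n$ exactly when it has multiplicity $k$ in $f_\beta[n]$.

For small $n$, all multiplicities are at most $2^{28}$.

*The algorithm.* It keeps a set of known bases, represented by the sentences $f_\beta(\lambda)$. For each known base it keeps a set $C_\beta$ of known contexts, represented by the sentences $f_\beta(a)$. Initially nothing is known.

Let $D=\{w\mid\hat P(w)\ge r^{-3}/2\}$. This set has at most $2r^3$ elements, and contains all $f_\beta(\lambda)$ and $f_\beta(a)$. Repeat the following steps.

1. For each known $\beta$, obtain the small multisets of $f_\beta|C_\beta$ by matching. Compute $g_\beta\approx f_\beta|C_\beta$ by Theorem 1.
2. Generate $O(r^3\log(r/\delta))$ sentences from each $g_\beta$. Use the estimates of $\pi_a$ for $a\in C_\beta$, stop with the remaining probability, and abandon runs longer than $16r^4$ steps. Call the sentences produced *explained*.
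3. If all of $D$ is explained, return the schemes. Otherwise take a shortest unexplained $w\in D$.
4. If, for some known $\beta$, a sentence matches $P(w)^2/P(f_\beta(\lambda))$, record $w$ as a new context of $\beta$. Otherwise record $w$ as a new base.

*Step 2 explains enough.* Suppose that every derivation of $w\in D$ uses a known base and only known contexts of that base. Since $P(w)\ge r^{-3}/4$, some $g_\beta$ run with the exact probabilities produces $w$ with probability at least $r^{-3}/4$.

Such a run makes at most $r$ choices on average. By coupling, using the estimates costs at most $r\eta$ in probability. By Markov's inequality, abandoning long runs costs at most $r^{-3}/16$. So each run produces $w$ with probability at least $r^{-3}/8$.

Except with probability $\delta/3$, all such $w$ are therefore explained in each of the first $r^2$ rounds.

*Step 3 finds something new.* An unexplained $w$ has a derivation $(\beta,z)$ that uses something unknown.

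If $\beta$ is unknown, then $f_\beta(\lambda)\in D$ is unexplained, by transparency. It is shorter than $w$ unless $z=\lambda$.

If $\beta$ is known and $z$ contains some $a\notin C_\beta$, then $f_\beta(a)\in D$ is unexplained. It is shorter than $w$ unless $z=a$.

So the chosen $w$ is either a new base sentence, or $f_\beta(a)$ for a known $\beta$ and a new $a$. The same observations show that the algorithm does not stop while anything is unknown.

*Step 4 classifies it correctly.* If $w=f_\beta(a)$, the value tested for $\beta$ is $\theta\nu_\beta\pi_a^2$, which $f_\beta(aa)$ matches. In every other case the tested value is of the second kind, and nothing matches it.

Hence the algorithm stops after $m(q+1)+1\le r^2$ rounds, with every base and context known. Each round takes polynomial time, and a clock enforces this bound when one of the assumed events fails. ∎

The expected length of a sentence is at most $r$ times the size of $G$. So the running time is, with high probability, polynomial in that size, $r$ and $1/\delta$.

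**Corollary 5.1.** *Unambiguous EC grammars with $r$-smoothed probabilities are exactly learnable from random positive data, with probability $1-\delta$, in time polynomial in $r$, $1/\delta$ and the size of the grammar. The number of examples depends only on $r$ and $\delta$.*

### 5.4 Learnability without perturbation

Call an SEC grammar *independent* if the Parikh vectors of the material inserted by its contexts are linearly independent. This holds, for instance, if every context has a terminal that no other context uses. Independent grammars are transparent.

Call the grammar *one-sided* if every context has the form $[(\lambda,v_1),\dots,(\lambda,v_p)]$, which we abbreviate to $[v_1,\dots,v_p]$.

With empty bases, the context sets
$$\{[a,b,c]\},\qquad\{[a,\lambda,c,\lambda],[\lambda,b,\lambda,d]\},\qquad\{[a,a],[b,b]\}$$
generate the three languages of Section 3. So independent one-sided grammars already give a mildly context-sensitive family.

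**Theorem 3.** *Consider independent SEC grammars of any dimension and with any number $q$ of contexts.*

1. *Suppose that all probabilities are at least $1/r$, for some $r\ge2$, with no perturbation. Then the exact language can be learned in polynomial time, with probability $1-\delta$, from $O(r^{29}\log(r/\delta))$ random sentences.*
2. *Suppose that the grammar $G$ is one-sided. Then $L(G)$ has a subset $K$ of $O(q^2+1)$ sentences, each of length linear in the size of $G$, with the following property. A fixed polynomial-time algorithm returns the same grammar for $L(G)$ on every finite sample $D$ with $K\subseteq D\subseteq L(G)$. In particular, it identifies the family in the limit from positive data.*

*Proof.* Let $f$ be the scheme of the grammar, and let $K$ consist of the sentences of the test words. Suppose that the sample contains $K$. Its shortest sentence is $f(\lambda)$.

Scan the sample in length-lexicographic order. Keep $w$ if $\Psi(w)-\Psi(f(\lambda))$ is outside the span of the corresponding vectors kept so far. A sentence $f(z)$ with $|z|\ge2$ comes after every $f(a)$ with $a$ in $z$. So the sentences kept are exactly the $f(a)$. Linear algebra now gives the type of every sample sentence.

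For part 1, there are $O(r^3)$ derivations with small vectors, each of probability at least $r^{-29}$. With probability $1-\delta/2$, all their sentences occur in the sample. The multiplicity of $w$ in $f[\Psi(abc)]$ is six times its probability conditional on that type. The type has probability at least $r^{-4}$. By Hoeffding's inequality, rounding therefore gives all these multiplicities with probability $1-\delta/2$. Apply Theorem 1 and Remark 5.1.

For part 2, the lexicographic extremes give the table up to one bit per edge, as in Section 5.2. With the correct bit, the subtable of an edge has a realization using only forward heads. With the wrong bit, every realization has a backward head, by Lemmas 3 and 4(1). The graph of Lemma 5, without its backward arcs, distinguishes the two cases.

We thus obtain the table of $f$, whichever sample $D$ was given. Lemmas 5 and 3 turn it into a grammar for $L(G)$. ∎

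## 6 Concluding Remarks

For transparent grammars with smoothed probabilities, random positive data suffice for exact learning in polynomial time. The dimension and the numbers of contexts and bases need not be fixed. Frequencies reveal which contexts a sentence used, and lexicographic order identifies the test sentences. The remaining uncertainty about directions is a linear system whose solutions all give the same language.

The polynomials have large degree, and we have not tried to reduce it. With several bases, the output is a union of SEC grammars rather than one EC grammar. We do not know whether either assumption of Theorem 2 can be removed, or whether Theorem 3(2) extends to two-sided contexts. The corrections proposed in [2] may be most useful for grammars whose short sentences are highly ambiguous, where our method of reading types fails.
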